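# Classification from Curated Bags: Two Tables versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to protect labels is to release only their averages over curated bags, which group the examples that agree on a chosen set of features. Each feature set produces one table of averages. Chen, Fu, Karbasi and Mirrokni showed that these tables are lossless for training a generalized additive model with a semilinear loss, provided that every sub-model fits inside a table. We determine how far this guarantee extends to classification error. For a fixed number $d$ of features with $q$ values each, the best approximation factor is $1$ if one table covers all sub-models, polynomial in $q$ if two tables are needed, and at least $2^{\Omega(q)}$ in every other case. For an additive classifier and all tables on $r$ features, the factor is $2^{\Theta(q)}$ when $r<d/2$ and $\Theta(q^{d-r})$ when $r\ge d/2$. With pairwise interactions, it remains exponential even when $r=d-1$. The lower bounds hold for every learner, with exact tables and visible features. In the exponential case, label noise of rate at most $\eta$ forces error $0.49$ with vocabularies of size $O(\log(1/\eta))$, while random bags still learn the best classifier.

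## 1 Introduction

Advertising platforms increasingly report conversions for groups of users instead of individuals. Chen et al. [5] analyzed two ways to form the groups. *Curated bags* collect the examples that share the values of selected categorical features. *Random bags* collect examples without looking at their features.

Their two guarantees measure different things. For curated bags, they recover the exact gradient of a semilinear loss, such as the log loss, for a generalized additive model (GAM). For random bags, they bound the excess classification error. This leaves open what curated bags can guarantee for classification error, and whether richer tables can repair any loss. For instance, one might expect the tables on all pairs of features to be ample for a classifier that has no interactions at all.

We answer this question for every model structure and every family of tables allowed by the lossless learning theorem of [5]. Our results are the following.

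- We prove a trichotomy. If $\tau$ is the least number of tables that cover all sub-models, then the optimal approximation factor is $1$ for $\tau=1$, polynomial in the vocabulary size for $\tau=2$, and exponential for $\tau\ge3$.
- We locate the exact transition for additive classifiers. The factor is polynomial if and only if the tables cross at least half of the features, and we determine its order in that range.
- We show that training with one particular semilinear loss attains the optimal factor within $2$. The loss of accuracy is therefore caused by the tables themselves. It persists when the Bayes classifier belongs to the model class.

Appendix A comments on societal impact. Apart from one short example, the proofs appear in Appendices B and C.

## 2 Related Work

Sample complexity bounds for random bags were sharpened by Li et al. [13] and Busa-Fekete et al. [4]. Javanmard et al. [12] and Agarwal et al. [1] optimized the bags for linear and generalized linear models. These works do not treat classification error under overlapping feature tables. Chow [6] showed that a halfspace is determined by its exact first-order label statistics. Long and Servedio [14] and Ben-David et al. [3] showed that convex surrogates can classify poorly under noise. Daniely and Feldman [7] and Edmonds et al. [8] proved lower bounds for non-interactive local privacy and non-adaptive statistical queries. We borrow from them the idea of turning a dual witness into two hard labelings. An additional argument is needed here, because our learner receives exact sums and the features of the same sample.

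Our main technical result concerns the weight of threshold representations. On the Boolean cube, this subject was developed by Muroga [17], Håstad [10], Beigel [2] and Sherstov [19]. Encoding each feature by $\log q$ bits turns their halfspace bounds into bounds that are at most quasi-polynomial in $q$. The closest work concerns Hamming balls of radius $d$, which contain the one-hot encodings of $d$ features. For representations of degree one, Long and Servedio [15] proved that exponential weight is needed from radius three on. Podolskii and Proskurin [18] proved exponential weight for decision lists up to degree of order $\sqrt d$, and showed that decision lists cannot give more. We obtain exponential weight at every degree below $d/2$, which is the exact threshold on categorical domains, and we also treat arbitrary models and tables.

The proof uses a doubling induction in the style of [2], symmetrization [16], and additive secret sharing. For additive models, $\tau\ge3$ is the $Q^2$ condition of Hirt and Maurer [11] from secure multiparty computation.

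## 3 Representing Classifiers Under Curated Bags

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=1$. The data domain is $\mathcal X=[q]^d$, its size is $Q=q^d$, and labels lie in $\{-1,1\}$. Unless stated otherwise, constants depend only on $d$.

### 3.1 Tables and Generalized Additive Models

A feature set $C\subseteq[d]$ partitions the training examples into bags according to $x_C$. The *table* of $C$ lists the average label of each bag. Since labels are binary, averaging transformed labels gives no further information.

For a family $\mathcal A$ of feature sets, let $\mathcal G(\mathcal A)$ be the space of functions $\sum_{A\in\mathcal A}g_A(x_A)$. We fix two families of nonempty feature sets. The family $\mathcal E$ lists the inputs of the sub-models, and $\mathcal C$ lists the released tables. The hypothesis class is
$$\mathcal H=\{\operatorname{sign} f: f\in\mathcal G(\mathcal E)\}.$$
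We can always take $f$ to be nowhere zero, so $\mathcal H$ is closed under negation. The model is *additive* if $\mathcal E$ consists of the singletons.

We assume that every feature occurs in a sub-model. As in [5, Theorem 1], we also assume that every $E\in\mathcal E$ is contained in some $C\in\mathcal C$. Thus every setting below is lossless for semilinear losses.

### 3.2 Cover Number and Weight

**Definition 1 (Cover number).** A subfamily of $\mathcal C$ *covers the model* if every $E\in\mathcal E$ is contained in one of its members. The cover number $\tau$ is the least size of such a subfamily.

**Definition 2 (Weight).** A function $p\in\mathcal G(\mathcal C)$ *represents* $h$ if $h(x)p(x)\ge1$ for all $x$. Let $W(h)$ be the least $\|p\|_\infty$ of a representation, and let $W_q=\max_{h\in\mathcal H}W(h)$.

A representation may use all the tables, so it can be much richer than the model. Section 4 shows that $W_q$ is the optimal approximation factor up to a factor of $2$.

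### 3.3 Two Tables versus Three

We start with single-feature tables, where the argument is of a familiar kind (compare [15]).

**Proposition 1 (Exponential Weight, Simplest Version).** Let $d=3$, let $\mathcal E=\mathcal C=\{\{1\},\{2\},\{3\}\}$, and let $q=2J+3$. Then $W_q\ge2^J$.

*Proof.* Name the feature values $0,\pm1,\pm3,\dots,\pm3^J$, and let $h(x)=\operatorname{sign}(x_1+x_2+x_3)$. After averaging over permutations of the features, a representation has the form $p(x)=g(x_1)+g(x_2)+g(x_3)$. Put $G(a)=g(a)-g(0)$. For values $b>2a\ge0$,
$$G(b)-2G(a)=p(b,0,-b)-p(a,a,-b)\ge2.$$
Hence $G(3^J)\ge2^{J+1}$. Since $G(a)=p(a,0,0)-p(0,0,0)\le2\|p\|_\infty$, the claim follows. ∎

This proof relies on the cancellation of $g(-b)$, which fails once a table sees two features together. The next theorem shows that larger tables nevertheless remove the exponential weight only when two of them cover the whole model.

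**Theorem 1 (Weight Trichotomy).** There is a constant $c>0$ such that the following hold for all $\mathcal E$, $\mathcal C$ and $q$.

1. If $\tau=1$, then $W_q=1$.
2. If $\tau=2$ and the tables $C,C'$ cover the model, then
$$c\,q^{k}\le W_q\le2q^{d-|C|}-1,\qquad\text{where } k=d-\max_{C''\in\mathcal C}|C''|.$$
3. If $\tau\ge3$, then
$$2^{cq-2}\le W_q\le|\mathcal E|\,(|\mathcal E|+1)^{P/2},\qquad\text{where } P=\sum_{E\in\mathcal E}q^{|E|}.$$

The main part is the lower bound for $\tau\ge3$. Its idea is easiest to see for additive models. Freeze the features of any one table. No second table sees all the remaining features, so we can randomize them near the decision boundary in such a way that no table can tell on which side the point lies. A bounded representation must then be small on average at these points. An induction on mixed differences transfers this bound to a single prescribed point. As a result, a constant number of new feature values doubles the weight.

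## 4 Learnability Under Label Noise

Let $N$ examples be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. A *learner* receives all $N$ feature vectors and the exact tables of all $C\in\mathcal C$. It may use randomness and unlimited computation, and it may output any classifier $\hat h$. Write $R(h)=\Pr_{\mathcal D}[h(x)\ne y]$ and $\mathrm{OPT}=\min_{h\in\mathcal H}R(h)$.

**Definition 3 (Approximation factor).** Let $\alpha_q$ be the infimum of all $a\ge1$ for which some learner satisfies
$$\limsup_{N\to\infty}\ \sup_{\mathcal D}\ \big(\mathbb E R(\hat h)-a\cdot\mathrm{OPT}\big)\le0.$$

**Theorem 2 (Optimal Approximation Factor).** For all $\mathcal E$, $\mathcal C$ and $q$,
$$\frac{W_q+1}{2}\le\alpha_q\le W_q.$$
The upper bound is attained by empirical risk minimization with the semilinear loss $\ell(y,t)=\max(1,|t|)-yt$, followed by randomized rounding.

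Up to scaling, $\ell$ is the minimax hinge loss of Farnia and Tse [9]. Theorems 1 and 2 give the trichotomy for $\alpha_q$. For tables of a given order, it takes the following form.

**Corollary 1 (Tables of Order $r$).** Let $\mathcal C$ consist of all sets of $r\ge1$ features.

1. For the additive model,
$$\alpha_q=\begin{cases}2^{\Theta(q)}&\text{if } r<d/2,\\ \Theta(q^{d-r})&\text{if } d/2\le r\le d.\end{cases}$$
2. If $\mathcal E$ consists of all pairs and $2\le r\le d-1$, then $\alpha_q\ge2^{\Omega(q)}$.
3. There are $c_r,q_r>0$, depending only on $r$, such that the additive model satisfies $2^{c_rdq}\le\alpha_q\le d(d+1)^{dq/2}$ whenever $d>2r$ and $q\ge q_r$.

The next theorem shows that the loss does not come from misspecification, and that it appears at polynomial sample sizes.

**Theorem 3 (Bounded Noise).** There is a constant $A$ with the following property. Suppose that $q\ge2$, $A/W_{q-1}\le\eta\le1/100$ and $N\ge A(Q/\eta)^6$. For every learner there are $h^*\in\mathcal H$ and a distribution such that
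$$\Pr[y\ne h^*(x)\mid x]\le\eta\ \text{ for every }x,\qquad\text{yet}\qquad\mathbb E R(\hat h)\ge0.49.$$

We make three remarks. First, when $\tau\ge3$, the theorem applies as soon as $q$ exceeds a constant multiple of $\log(1/\eta)$. The lower bound continues to hold if privacy noise is added to the tables or small bags are dropped.

Second, some lower bound on $N$ is needed. If the sample contains no flipped label, Chow's argument [6] shows that the tables determine every training label.

Third, random bags have no such limitation. The class $\mathcal H$ has VC dimension at most $P$. With $N$ random bags of size $m\le N/2$, Theorem 2 of [5] gives excess error $O(m\sqrt{(P+\log m)/N})$ with probability $0.99$. For worst-case classification error, the ranking observed for the log loss in [5] is therefore reversed.

## 5 Conclusion

The lossless guarantee for curated bags extends to classification error with a polynomial factor exactly when two tables cover the model. Two finer questions remain open. One is the exponent for $\tau=2$ when no largest table belongs to a covering pair. The other is the exact growth of $\log\alpha_q$ for models with interactions. The constant $c$ given by our general proof is very small, and we have not tried to optimize it.

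## Appendix A: Societal Impact

A reporting system can preserve a training objective exactly and still discard the information needed for accurate decisions. Our results identify the table designs where this can happen. The constructions are worst cases and do not predict performance on a particular dataset.

## Appendix B: Proof of Theorem 1

We first record the standard anchored decomposition of a function on a product set. Here $\delta_a$ denotes a point mass, and orthogonality refers to the counting inner product.

**Lemma 1.** Let $\mathcal A$ be a nonempty family of coordinate sets on a product of $e$ finite sets.

(a) Every $p\in\mathcal G(\mathcal A)$ can be written as $\sum_Ag_A(x_A)$ with $\sum_A\|g_A\|_\infty\le3^e\|p\|_\infty$.

(b) The space $\mathcal G(\mathcal A)^\perp$ has a basis with entries in $\{0,\pm1\}$.

*Proof.* Fix a point $o$ and put $T(x)=\{j:x_j\ne o_j\}$. Let $m_x$ be the indicator of agreeing with $x$ on $T(x)$, and let
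$$b_x=\bigotimes_{j\in T(x)}(\delta_{x_j}-\delta_{o_j})\otimes\bigotimes_{j\notin T(x)}\delta_{o_j}.$$
Computing one coordinate at a time gives $\langle b_x,m_{x'}\rangle=\mathbf 1[x=x']$, so these are dual bases. If $T(x)$ lies in a member of $\mathcal A$, then $m_x\in\mathcal G(\mathcal A)$. Otherwise $b_x\perp\mathcal G(\mathcal A)$. Counting dimensions proves (b).

For (a), write $p=\sum_Tp_T$ with $p_T=\sum_{x:T(x)=T}\langle b_x,p\rangle m_x$. The functions $m_x$ in this sum have disjoint supports, so $\|p_T\|_\infty\le2^{|T|}\|p\|_\infty$. Assign each nonzero $p_T$ to a member of $\mathcal A$ containing $T$, and use $\sum_T2^{|T|}=3^e$. ∎

The next lemma is the core of the paper. A *slot* is a pair $(j,E)$ with $j\in E\in\mathcal E$, and we say that feature $j$ *owns* it. Let $I$ be the set of slots, let $n=|I|$, and let $I_j\ne\emptyset$ be the set of slots owned by $j$. For an integer $L\ge1$, put
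$$\Omega(L)=\prod_{j\in[d]}\Big(\{*\}\cup\{-L,\dots,L\}^{I_j}\Big).$$
Let $\Sigma(\omega)$ be the sum of all integer entries of $\omega$, and let $\omega^*=(*,\dots,*)$. A table $C$ *sees* which features of $C$ equal $*$, and it sees the entries in the slots $(j,E)$ with $E\subseteq C$. It sees nothing else.

**Lemma 2.** Suppose that $\tau\ge3$, and let $\varepsilon\in(0,1)$. There is an integer $B=B(d,n,\varepsilon)$ with the following property. Let $G=\sum_{C\in\mathcal C}g_C$ on $\Omega(B)$, where $g_C$ depends only on what $C$ sees and $\sum_C\|g_C\|_\infty\le1$. Suppose that for every $\omega\ne\omega^*$,
$$G(\omega)\ge0\ \text{ if }\Sigma(\omega)\ge0,\qquad G(\omega)\le0\ \text{ if }\Sigma(\omega)<0.$$
Then $|G(\omega^*)|\le\varepsilon$.

*Proof.* Set $\Gamma=\lceil n(2d)^d/\varepsilon\rceil$ and $B=2(n\Gamma)^d$. For $T\subseteq[d]$, define the mixed difference
$$\Delta_T(\omega,\omega')=\sum_{U\subseteq T}(-1)^{|U|}\,G(\omega'_U,\omega_{[d]\setminus U}).$$
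Let $D_t(L)$ be its largest absolute value over $|T|=t$ and $\omega,\omega'\in\Omega(L)$.

If $T$ lies in no table, then every $g_C$ ignores a feature of $T$, so $\Delta_T=0$. In particular, $D_d=0$. We will show that, for $t<d$ and $2n\Gamma L\le B$,
$$D_t(L)\le\frac{2^tn}{\Gamma}+d\,D_{t+1}(n\Gamma L).\tag{1}$$
Applying (1) with $L=(n\Gamma)^t$ for $t=0,\dots,d-1$ then gives
$$|G(\omega^*)|\le D_0(1)\le\frac n\Gamma\sum_{t<d}(2d)^t\le\varepsilon.$$

To prove (1), fix a set $T$ of size $t$ contained in a table $C$. Let $S\neq\emptyset$ be the set of slots owned by features outside $T$. Then *every table $C'$ fails to see some slot of $S$*. Indeed, since $\tau\ge3$, some $E\in\mathcal E$ lies in neither $C$ nor $C'$. For $j\in E\setminus C$, the slot $(j,E)$ belongs to $S$ and is not seen by $C'$.

Put $M=\Gamma L$ and fix $a_0\in S$. Draw $u\in\mathbb Z^S$ by choosing the entries other than $u_{a_0}$ independently and uniformly from $\{-M,\dots,M\}$, and choosing $u_{a_0}$ to make the sum zero. Let $\xi$ be any assignment to the features of $T$ with entries at most $L$ in absolute value, where $*$ is allowed. For integers $|z|\le nL$, set
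$$\phi(z)=\mathbb E\,G(\xi,u+ze_{a_0}).$$
All entries here are at most $2nM\le B$ in absolute value.

If $C'$ does not see the slot $a\in S$, then
$$g_{C'}(\xi,u+ze_{a_0})=g_{C'}\big(\xi,u+z(e_{a_0}-e_a)\big).$$
The laws of $u$ and $u+z(e_{a_0}-e_a)$ have total variation distance at most $|z|/(2M+1)$. Summing over the tables gives $|\phi(z)-\phi(0)|\le|z|/M$.

The total of the point $(\xi,u+ze_{a_0})$ is $\Sigma(\xi)+z$, whatever $u$ is, and this point is never $\omega^*$. Also $|\Sigma(\xi)|\le(n-1)L$. Take $z=-nL$ if $\Sigma(\xi)\ge0$, and $z=nL$ otherwise. Then $G(\xi,u)$ has one weak sign for all $u$, and $G(\xi,u+ze_{a_0})$ has the opposite weak sign. Therefore
$$\mathbb E|G(\xi,u)|=|\phi(0)|\le|\phi(0)-\phi(z)|\le n/\Gamma.\tag{2}$$

Now take $\omega,\omega'\in\Omega(L)$. In $\Delta_T(\omega,\omega')$, replace $\omega_j$ by the block $u_{I_j}$, for one feature $j\notin T$ at a time. Each replacement changes the value by a mixed difference of order $t+1$ with arguments in $\Omega(nM)$. After all replacements, we have a signed sum of $2^t$ terms $G(\xi,u)$. Taking expectations and using (2) proves (1). ∎

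We now use Lemma 2 at many scales.

**Lemma 3.** If $\tau\ge3$, then $W_q\ge2^{cq-2}$ for a constant $c>0$.

*Proof.* Take $B$ from Lemma 2 with $\varepsilon=3^{-(d+n)}/2$. Put $b=2B+1$ and $J=\lfloor q/b^n\rfloor-1$. We show that $W_q\ge2^J$. Since $W_q\ge1$, we may assume $J\ge1$.

*The classifier.* A value of feature $i$ consists of a *level* $t_i\in\{0,\dots,J\}$ and a *share* in $\mathbb Z_b$ for every slot $(j,E)$ with $i\in E$. There are at most $(J+1)b^n\le q$ such values. We restrict attention to them and extend the sub-models arbitrarily to the remaining values.

For a slot $a=(j,E)$, let $v_a\in\{-B,\dots,B\}$ be congruent modulo $b$ to the sum of its $|E|$ shares. Fix an integer $K>d+2dnB$, and let $h=\operatorname{sign}F$, where
$$F=\sum_{j\in[d]}K^{t_j}\Big(1+2d\sum_{a\in I_j}v_a\Big).\tag{3}$$
The term $K^{t_j}$ depends only on $x_j$, and $K^{t_j}v_{(j,E)}$ depends only on $x_E$. Hence $h\in\mathcal H$.

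*Averaging over shares.* Let $p$ represent $h$. Let $\bar p(\mathbf t,v)$ be the average of $p$ over all points with levels $\mathbf t$ and slot values $v$. Since $h$ depends only on $(\mathbf t,v)$, we have $h\bar p\ge1$.

Given $v$, the shares of different slots are independent, and any proper subset of the shares of one slot is uniform. Thus the average of a function of $x_C$ depends only on the levels $t_j$ with $j\in C$ and the values $v_{(j,E)}$ with $E\subseteq C$. So $\bar p$ is a sum over tables of functions of these coordinates.

*Doubling.* Let $M_t$ be the maximum of $|\bar p|$ over the points whose levels are all at most $t$. These points form a product of $d+n$ sets. By Lemma 1(a), we can choose the summands of $\bar p$ on this product so that their norms add up to at most $3^{d+n}M_t$.

Fix $t\ge1$ and a point $(\mathbf t^\circ,v^\circ)$ with all levels at most $t-1$. Map $\omega\in\Omega(B)$ to a point $\iota(\omega)$ as follows. If $\omega_j=*$, feature $j$ keeps its level $t_j^\circ$ and its slot values $v^\circ_{I_j}$. Otherwise it receives level $t$ and slot values $\omega_j$. If $s\ge1$ features receive level $t$, then
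$$F(\iota(\omega))=K^t\big(s+2d\,\Sigma(\omega)\big)+F',\qquad|F'|\le K^{t-1}(d+2dnB)<K^t.$$
Since $1\le s\le d$, this is positive if $\Sigma(\omega)\ge0$ and negative otherwise.

The function $G=\bar p\circ\iota/(3^{d+n}M_t)$ therefore satisfies the hypotheses of Lemma 2. We obtain $|\bar p(\mathbf t^\circ,v^\circ)|\le M_t/2$, and hence $M_t\ge2M_{t-1}$. As $M_0\ge1$, it follows that $\|p\|_\infty\ge M_J\ge2^J$. ∎

The next lemma gives the polynomial lower bound.

**Lemma 4.** If $k=d-\max_{C\in\mathcal C}|C|\ge1$, then $W_q\ge cq^k$ for a constant $c>0$.

*Proof.* We may assume that $q$ is large. Identify the vocabulary with $q$ consecutive integers, centered as nearly as possible at zero. Define $\theta:\mathbb Z^d\to\mathbb Z^k$ by $\theta_i(x)=\sum_jj^{i-1}x_j$. Let $\sigma(s)$ be the sign of the first nonzero coordinate of $s$, with $\sigma(0)=1$. The classifier $h=\sigma\circ\theta$ equals $\operatorname{sign}\sum_iK^{k-i}\theta_i$ for large $K$, so it belongs to $\mathcal H$.

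Any $k$ columns of $\theta$ form an invertible Vandermonde matrix, and every table omits at least $k$ features. Hence there are an integer $D\ge1$ and vectors $w_{C,i}\in\mathbb Z^d$ that vanish on $C$ and satisfy $\theta(w_{C,i})=De_i$. Fix a table $C_0$ and put $w_i=w_{C_0,i}$. Choose a basis of the lattice $\ker\theta\cong\mathbb Z^{d-k}$, and measure its elements by the maximum norm in this basis. None of these choices depends on $q$.

Let $p=\sum_Cg_C$ represent $h$, and extend each $g_C$ by zero to $\mathbb Z^C$. For $u\in\ker\theta$ and $s\in\mathbb Z^k$, put
$$G(u,s)=p\Big(u+\sum_is_iw_i\Big),\qquad\Phi(L,s)=\sum_{\|u\|\le L}|G(u,s)|.$$
For some $c_0>0$, we have $1\le\sigma(s)G(u,s)\le\|p\|_\infty$ whenever $\|u\|,\|s\|_\infty\le c_0q$. Here $\|p\|_\infty$ is still taken over $\mathcal X$.

*Claim.* There is a constant integer $A\ge2$ with the following property. Let $L\ge1$ be an integer with $AL\le c_0q$, and let $s_1=\dots=s_i=0$ and $\|s\|_\infty\le L$. Then there is $s'$, differing from $s$ only in coordinate $i$, such that
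$$\|s'\|_\infty\le AL\qquad\text{and}\qquad\Phi(L,s)\le\frac AL\,\Phi(AL,s').$$

To prove the claim, let $e=\sigma(s)e_i$, so that $\sigma(s-e)=-\sigma(s)$. Put $\psi(u)=\max\{0,\min\{1,2-\|u\|/L\}\}$ and
$$\Lambda(H)=\sum_u\psi(u)\big[H(u,s)-H(u,s-e)\big].$$
The sign pattern of $G$ gives $\Phi(L,s)\le|\Lambda(G)|$.

Let $\kappa_C=\sigma(s)(w_{C,i}-w_i)\in\ker\theta$. The summand of $G$ belonging to $C$ is invariant under translation by $v_C=(\kappa_C,e)$. Let $\mathsf A_C$ average the translations by $0,v_C,\dots,(L-1)v_C$. These operators commute, so $\prod_C(\mathrm{Id}-\mathsf A_C)G=0$.

Expanding the product writes $G$ as a signed sum of fewer than $2^{|\mathcal C|}$ functions $\mathsf A_CH$. Each $H$ is an average of translates of $G$ by vectors of length $O(L)$ whose second component is a multiple of $e_i$. Telescoping and a change of the summation variable give
$$\Lambda(\mathsf A_CH)=\frac1L\sum_u\psi(u)\Big[H\big((u,s)+(L-1)v_C\big)-H\big((u,s)-v_C\big)\Big]+\sum_u\big[\psi(u+\kappa_C)-\psi(u)\big](\mathsf A_CH)(u,s-e).$$
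In both sums the coefficients are $O(1/L)$ and vanish unless $\|u\|=O(L)$. For large enough $A$, it follows that $|\Lambda(G)|\le(A/L)\max_{s'}\Phi(AL,s')$, with $s'$ as in the claim.

Apply the claim for $i=k,k-1,\dots,1$, starting from $s=0$ and $L_0=\lfloor c_0q/A^k\rfloor$ and multiplying $L$ by $A$ each time. This gives
$$(2L_0+1)^{d-k}\le\Phi(L_0,0)\le(A/L_0)^k\,(2A^kL_0+1)^{d-k}\,\|p\|_\infty.$$
Hence $\|p\|_\infty=\Omega(q^k)$. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give the lower bounds. There are finitely many pairs $(\mathcal E,\mathcal C)$ for each $d$, so $c$ can be chosen to depend only on $d$. If $\tau=1$, then $[d]\in\mathcal C$, and every $h$ represents itself.

Suppose that $C,C'$ cover the model. Then $C\cup C'=[d]$, and each $h\in\mathcal H$ has the form $\operatorname{sign}(a(x_C)-b(x_{C'}))$. For each value of $x_{C\cap C'}$, the function $b$ takes at most $q^{d-|C|}$ values. Let $\operatorname{rk}(t)$ count those that are at most $t$. Then
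$$p=2\operatorname{rk}(a(x_C))-2\operatorname{rk}(b(x_{C'}))+1$$
lies in $\mathcal G(\{C,C'\})$, represents $h$, and satisfies $\|p\|_\infty\le2q^{d-|C|}-1$.

The last upper bound is the classical determinant argument [17]. The system $h(x)\sum_Ew_{E,x_E}\ge1$, for $x\in\mathcal X$, is feasible. It has $P$ variables and $|\mathcal E|$ nonzero coefficients per row. Keep a maximal independent set of columns and take a vertex of the resulting polyhedron. Cramer's rule and Hadamard's inequality bound each coordinate by $(|\mathcal E|+1)^{P/2}$. Since $\mathcal G(\mathcal E)\subseteq\mathcal G(\mathcal C)$, the bound follows. ∎

## Appendix C: Proofs of Theorem 2, Corollary 1 and Theorem 3

Matching the expected tables of two distributions does not suffice for a lower bound. The learner sees the features, so the sampling fluctuations of the tables can reveal the labels. We hide these fluctuations by slightly randomizing the label probabilities.

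**Lemma 5.** Let $\mu$ be a distribution on $\mathcal X$ with $\min_x\mu_x\ge\lambda>0$, and let $\rho\in(0,1)$. Let $m^\pm:\mathcal X\to[-1+\rho,1-\rho]$ satisfy $\mu\cdot(m^+-m^-)\perp\mathcal G(\mathcal C)$, and put $\beta=\frac12\sum_x\mu_x|m^+_x+m^-_x|$. For every learner and every $N$, there is a distribution with marginal $\mu$ whose conditional mean $\mathbb E[y\mid x]$ is uniformly within $\rho$ of one of $m^+,m^-$, and for which
$$\mathbb ER(\hat h)\ge\frac12\Big(1-\beta-\rho-\frac{10Q}{\rho\lambda N^{1/3}}\Big).$$

*Proof.* We may assume $N^{1/3}\ge2/\lambda$, since otherwise the bound is negative. Let $\theta^\pm=(1+m^\pm-\rho)/2$. Define two priors by
$$\Pr[y=1\mid x]=\theta_x^\pm+\rho U_x,$$
where the $U_x$ are independent and uniform on $[0,1]$. We bound the total variation distance $\delta$ between the learner's inputs under the two priors.

Let $n_x$ count the examples at $x$, and let $Y_x^\pm$ count their positive labels. Put $s=N^{2/3}$. By Chebyshev's inequality, with probability at least $1-N^{-1/3}$ we have $|n_x-N\mu_x|\le s$ for all $x$. Condition on features with this property. Then $n_x\ge N\lambda/2$, and under each prior the counts $Y^\pm_x$ are independent across $x$.

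Round the coefficients of $N\mu\cdot(\theta^+-\theta^-)$ in the basis of Lemma 1(b). This gives an integer vector $\zeta\perp\mathcal G(\mathcal C)$ with
$$|\zeta_x-n_x(\theta_x^+-\theta_x^-)|\le Q/2+s.$$
The vectors $Y^-$ and $Y^-+\zeta$ have the same sum over every bag. It therefore suffices to compare $Y_x^+$ with $Y_x^-+\zeta_x$.

Both variables have point probabilities at most $1/(\rho n_x)$, because $\int_0^1\binom nj t^j(1-t)^{n-j}\,dt=1/(n+1)$. By Chebyshev's inequality, $Y_x^\pm$ lies in $[n_x\theta_x^\pm-s,\ n_x(\theta_x^\pm+\rho)+s]$ except with probability $N^{-1/3}/4$. After the shift by $\zeta_x$, the union of the two intervals contains at most
$$\rho n_x+3s+Q/2+1\le\rho n_x+4s$$
integers, where we used $Q\le1/\lambda\le N^{1/3}/2$. Sum the identity $\min(a,b)=a+b-\max(a,b)$ for the two point probabilities over this union. The two laws then have distance at most
$$\frac{N^{-1/3}}2+\frac{4s}{\rho n_x}\le N^{-1/3}\Big(\frac12+\frac8{\rho\lambda}\Big).$$
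Summing over $x$ and adding the probability of the excluded features gives $\delta\le10Q/(\rho\lambda N^{1/3})$.

For a classifier $g$, put $r^\pm(g)=\frac12(1-\sum_x\mu_xm_x^\pm g(x))\in[0,1]$. Then $r^+(g)+r^-(g)\ge1-\beta$. Under the prior indexed by $\pm$, we always have $R(g)\ge r^\pm(g)-\rho/2$. The learner's two average risks thus add up to at least $1-\beta-\delta-\rho$, which proves the lemma. ∎

**Lemma 6.** If $W=W(h)>1$, there is $z\perp\mathcal G(\mathcal C)$ with $\|z\|_1=1$ and $\langle z,h\rangle\ge(W-1)/(W+1)$. In particular, $|z|$ has mass at most $1/(W+1)$ on the set $\{zh<0\}$.

*Proof.* If $g\in\mathcal G(\mathcal C)$ and $\|h-g\|_\infty=e<1$, then $g/(1-e)$ represents $h$, so $W\le(1+e)/(1-e)$. The $\ell_\infty$ distance from $h$ to $\mathcal G(\mathcal C)$ is therefore at least $(W-1)/(W+1)$. Duality of $\ell_1$ and $\ell_\infty$ provides $z$. ∎

*Proof of Theorem 2.* Write $W=W_q$. For the lower bound, we may assume $W>1$. Take $h$ of weight $W$ and $z$ from Lemma 6. Apply Lemma 5 with
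$$\mu=(1-\rho)|z|+\rho/Q,\qquad m^\pm=\pm(1-\rho)^2z/\mu.$$
Here $\beta=0$. On any resulting distribution, one of $\pm h$ has risk at most
$$\tfrac12\big(1-(1-\rho)^2\langle z,h\rangle+\rho\big)\le\frac1{W+1}+\frac{3\rho}2.$$
Letting $N\to\infty$ shows that every attainable factor $a$ satisfies $\frac{1-\rho}2\le a\big(\frac1{W+1}+\frac{3\rho}2\big)$. Now let $\rho\to0$.

For the upper bound, let $\hat p$ minimize the empirical average of $\ell(y,p(x))$ over all $p\in\mathcal G(\mathcal C)$ with $\|p\|_\infty\le W$. The labels enter only through $\sum_iy_ip(x_i)$, which is determined by the features and the tables. Output a random classifier whose mean at $x$ is $\hat p(x)$ clipped to $[-1,1]$. Its probability of error on $(x,y)$ is at most $\ell(y,\hat p(x))/2$.

Let $p^*$ be a representation of an optimal classifier with $\|p^*\|_\infty\le W$. Its loss is zero where that classifier is correct and at most $2W$ elsewhere. All the losses under consideration lie in $[0,2W]$. The expected total variation distance between $\mathcal D$ and the empirical distribution is at most $\sqrt{Q/(2N)}$. Consequently
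$$\mathbb ER(\hat h)\le W\cdot\mathrm{OPT}+W\sqrt{Q/(2N)}.\qquad∎$$

*Proof of Corollary 1.* Two sets of size $r$ can cover $[d]$ exactly when $r\ge d/2$, and the additive model has $P=dq$. Part 1 thus follows from Theorems 1 and 2. For part 2, any two tables omit some features $i$ and $j$, respectively. A pair containing $i$ and $j$ lies in neither table, so $\tau\ge3$.

The upper bound of part 3 follows from Theorems 1 and 2. For its lower bound, we repeat the proof of Lemma 3, in which feature $j$ now simply holds a pair $(t_j,v_j)$. Form $g=\lfloor d/(2r+1)\rfloor$ disjoint groups of $2r+1$ features, and fix the remaining features. Choose $B$ as for a single group, so that it depends only on $r$, and let $J=\lfloor q/(2B+1)\rfloor-1$. Allow group $i$ the levels $0$ and $(i-1)J+1,\dots,iJ$, and use the score (3) with $K>d+2d^2B$.

At level $t$, freeze all features outside the group that has this level. The restricted representation is a sum of functions of at most $r$ of the $2r+1$ features in that group. The doubling step applies to it and gives $M_t\ge2M_{t-1}$. Hence $W_q\ge2^{gJ}$, and Theorem 2 completes the proof. ∎

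*Proof of Theorem 3.* Put $\beta_0=1/200$ and $\gamma=\beta_0\eta/2^{d+3}$. For $A\ge200\cdot2^{d+3}$, the hypothesis gives $W_{q-1}\ge1/\gamma>1$. In particular, $[d]\notin\mathcal C$.

Let $\mathcal X'=[q-1]^d$. Take a classifier $h$ of weight $W_{q-1}$ on $\mathcal X'$, take $z$ from Lemma 6, and extend $z$ by zero to $\mathcal X$. Let $h^\pm$ equal $\pm h$ on $\mathcal X'$ and $1$ elsewhere. Both belong to $\mathcal H$, since we can add a large multiple of $\sum_j\mathbf 1[x_j=q]$ to the score.

We first move the part of $z$ that disagrees with $h$ outside $\mathcal X'$. On $\mathcal X'$, define
$$\nu_0=\max(zh,0)+\gamma/|\mathcal X'|,\qquad\nu=\nu_0/\|\nu_0\|_1,\qquad\xi=h\nu-z/\|\nu_0\|_1.$$
Lemma 6 gives $1\le\|\nu_0\|_1\le2$ and $\|\xi\|_1\le2\gamma$. Also $\nu\ge\gamma/(2Q)$ on $\mathcal X'$.

For $x\in\mathcal X'$, the vector $b_x=\bigotimes_j(\delta_{x_j}-\delta_q)$ is orthogonal to $\mathcal G(\mathcal C)$, equals $\delta_x$ on $\mathcal X'$, and has $\ell_1$ norm $2^d$. Hence
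$$\frac z{\|\nu_0\|_1}+\sum_{x\in\mathcal X'}\xi_xb_x=h\nu+w\ \perp\ \mathcal G(\mathcal C),$$
where $w$ is supported outside $\mathcal X'$ and $\|w\|_1\le2^{d+1}\gamma$.

Choose a distribution $\nu'$ on $\mathcal X\setminus\mathcal X'$ with $\nu'\ge|w|/(2^{d+2}\gamma)+1/(2Q)$. This is possible because the right side has total mass at most $1$. Let $\mu=(1-\beta_0)\nu+\beta_0\nu'$. Then $\mu\ge\gamma/(4Q)$ and $|w|/\mu\le\eta/2$. Define
$$m^\pm=\begin{cases}\pm(1-\eta)h&\text{on }\mathcal X',\\(1-\eta)\big(1\pm(1-\beta_0)w/\mu\big)&\text{elsewhere.}\end{cases}$$
These functions satisfy $1-3\eta/2\le h^\pm m^\pm\le1-\eta/2$, and
$$\mu\cdot(m^+-m^-)=2(1-\eta)(1-\beta_0)(h\nu+w)\perp\mathcal G(\mathcal C).$$

Apply Lemma 5 with $\rho=\eta/2$ and $\lambda=\gamma/(4Q)$, noting that $\beta\le\beta_0$. The resulting distribution satisfies $h^*(x)\,\mathbb E[y\mid x]\ge1-2\eta$ for all $x$, where $h^*$ is one of $h^\pm$. This is the required noise bound. Moreover,
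$$\mathbb ER(\hat h)\ge\frac12\Big(1-\frac1{200}-\frac1{200}-\frac{80Q^2}{\eta\gamma N^{1/3}}\Big).$$
For large enough $A$, the last fraction is at most $1/100$, so the risk is at least $0.49$. ∎
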